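# Oscillatory Muon–Adam Training of Overparameterized Neural Networks: Whitening and Generalization Beyond Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for wide ReLU networks trained jointly by Muon and Adam use small learning rates and show no statistical gain over gradient descent. We prove that such a gain appears at constant learning rates and comes from oscillation. We train a two-layer network on anisotropic hypercube inputs, with Muon on the hidden layer and Adam on the output layer. The two optimizers lock the mean prediction into a stable cycle of period two. This cycle writes the input covariance into Muon's momentum, and orthogonalization inverts it. We obtain convergence and generalization bounds for the averaged iterate, for arbitrary bounded labels, in terms of a whitened kernel complexity. On a problem whose input covariance has unit trace and smallest eigenvalue $1/\kappa$, joint training learns from $\kappa^{1/2+\alpha}$ samples, with $\alpha>0$ arbitrarily small. Gradient descent in the kernel regime and the continuous-time model of Muon–Adam both need $\widetilde\Omega(\kappa)$ samples.

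## 1 Introduction

Muon (Jordan et al., 2024) orthogonalizes the momentum of each hidden weight matrix. It is normally run alongside Adam (Kingma & Ba, 2015), which updates the remaining parameters.

Anonymous (2027) proved convergence and generalization of this combination for wide two-layer ReLU networks. In their generalization theorem, however, Muon moves the hidden weights by only $O(n^{-1/2})$ in total. The bound depends on the kernel of the output layer alone, as it would with a frozen hidden layer. This leaves open whether joint training can learn from fewer samples than gradient descent, and whether the two optimizers help each other.

We answer both questions positively for the same network and initialization. The effect cannot be seen in continuous time. Normalized updates with constant learning rates keep overshooting, so the network output oscillates. Muon orthogonalizes the sum of a large oscillating gradient and a small informative one, and the former preconditions the latter.

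**Contributions.**

- **Convergence through oscillation.** We prove that joint training sustains a cycle of period two, with momentum in both optimizers and finitely many Newton–Schulz steps. The averaged iterate competes with every target after a number of steps determined by the target's whitened complexity (Theorem 4.1).
- **Generalization bound.** We prove the corresponding oracle inequality for the population loss. It allows label noise and needs no assumption on the eigenvalues of a Gram matrix (Theorem 4.2).
- **Separation.** We obtain a nearly quadratic gap in sample complexity against gradient descent and against continuous-time Muon–Adam (Theorem 4.3 and Corollary 4.1). To our knowledge, this is the first proof that finite step sizes improve the sample complexity of Muon polynomially.

## 2 Related Work

**Muon and spectral descent.** Besides Anonymous (2027), Roy & Chakraborty (2026) prove a training loss guarantee for Muon on wide ReLU networks, also with small steps. Gronich & Vardi (2026) characterize the limiting directions of Muon–Adam in continuous time. Advantages of orthogonalization are known for matrix factorization (Ma et al., 2026) and associative memory (Kim et al., 2026), where the object being learned is a matrix. Our target can be a single linear function. K-FAC (Martens & Grosse, 2015) and input-whitened Muon (Sengupta et al., 2026) use the input covariance explicitly. The algorithm studied here never computes it.

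**Oscillatory training.** The closest earlier idea is that of Cohen et al. (2025), whose central flows model how oscillations determine the preconditioner of RMSProp. Islamov et al. (2026) observe the edge of stability for spectral descent, and Kumar (2026) studies feature alignment while Muon's loss oscillates. Bock & Weiß (2022) analyze two-cycles of Adam. Linearizing a relay by a fast oscillation is the classical idea of dither (Zames & Shneydor, 1976).

**Generalization.** Kernel complexity bounds for trained networks go back to Arora et al. (2019). Ghorbani et al. (2020) show how anisotropy limits kernel methods, and our lower bound for gradient descent is of that type. We use the risk bound of Srebro et al. (2010). Our rate argument adapts the analysis of greedy approximation (Jones, 1987; DeVore & Temlyakov, 1996).

## 3 Preliminaries

**Notations.** The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. For $P\succ0$, let $\|V\|_P:=\|VP^{1/2}\|_{\rm F}$ for a matrix and $\|w\|_P:=\|P^{1/2}w\|_2$ for a vector. The sample mean is $\widehat{\mathbb E}$, with inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$. The operator $\Pi$ subtracts the sample mean.

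### 3.1 Problem Setup

The network is $f_\Theta(x)=m^{-1/2}a^\top\sigma(Wx)$, where $\sigma$ is the ReLU and $\Theta=(W,a)\in\mathbb R^{m\times d}\times\mathbb R^m$. We use paired initialization: the neurons form $m/2$ independent pairs, each with a common weight vector drawn from $\mathcal N(0,I_d)$ and output weights $+1$ and $-1$. Thus $f_{\Theta_0}=0$. For $n$ independent samples from $\mathcal D$, set

$$\mathcal L(f):=\tfrac12\|f-y\|_n^2,\qquad \mathcal L_{\mathcal D}(f):=\tfrac12\mathbb E(f(x)-y)^2 .$$

**Assumption 3.1.** The input is $x=\Sigma^{1/2}\xi$, where $\xi$ is uniform on $\{\pm1\}^d$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$ has trace one. The label lies in $(0,1]$ and has an arbitrary conditional law.

The algorithm is equivariant under rotations of the inputs, so the eigenbasis of $\Sigma$ may be arbitrary and unknown. We write $\kappa:=1/\lambda_{\min}$ and $N:=n\kappa$.

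### 3.2 Joint Muon–Adam Training

For a real sequence $z=(z_k)_{k\ge0}$, let $\widehat\mu_t(z)$ be the mean of $z_0,\dots,z_t$ with weights proportional to $\beta_1^{t-k}$. Let $\widehat v_t(z)$ be the mean of their squares with weights proportional to $\beta_2^{t-k}$. Bias-corrected Adam without a stability constant uses the direction $\mathcal A_t(z):=\widehat\mu_t(z)/\sqrt{\widehat v_t(z)}$, where $0/0:=0$. With $g_t:=\nabla_a\mathcal L(\Theta_t)$, $G_t:=\nabla_W\mathcal L(\Theta_t)$ and $M_{-1}:=0$, the updates are

$$a_{t+1,j}=a_{t,j}-\gamma_t\mathcal A_t(g_{\cdot,j}),\qquad M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad W_{t+1}=W_t-\eta_tQ_K(M_t).\tag{1}$$

Here $Q_K$ applies $K$ Newton–Schulz steps, with a Taylor polynomial of any order, after Frobenius normalization. This is Algorithm 1 of Anonymous (2027) with $\varepsilon_0=0$. By their Lemmas D.1, D.2 and D.6,

$$\|Q_K(M)\|_2\le1,\qquad \langle M,Q_K(M)\rangle\ge\|M\|_*-d\,2^{-K/2}\|M\|_{\rm F},\qquad |\mathcal A_t(z)|\le C\ \text{ if }\beta_1^2<\beta_2.\tag{2}$$

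**Learning rates.** Fix an amplitude $A$ and a share $\theta\in(0,1)$. Let $s:=(0,1,-1,1,-1,\dots)$. We use $\gamma_0:=A\sqrt{2\pi/m}$, $\eta_0:=0$ and, for $t\ge1$,

$$\eta_t\equiv\eta:=2\sqrt{2\pi}\,\theta A,\qquad \gamma_t:=2(1-\theta)\gamma_0/|\mathcal A_t(s)|.\tag{3}$$

The rate $\gamma_t$ converges geometrically to the constant $2(1-\theta)\gamma_0(1+\beta_1)/(1-\beta_1)$. Its transient is a warm-up that does not depend on the data. The output is the tail average $\bar\Theta_T:=\frac1{2T}\sum_{T<t\le3T}\Theta_t$.

**Assumption 3.2.** The parameters $\beta\in[0,1)$ and $\beta_1,\delta\in(0,1)$ are arbitrary. The share $\theta$ is sufficiently small in terms of $\beta$, and $\beta_2\in(\beta_1,1)$ is sufficiently close to one in terms of $\beta_1$ and $\theta$. For a sufficiently large $C_0$ depending on these five numbers,

$$n\ge d^3,\qquad \lambda_{\max}\le\frac1{C_0\log N},\qquad m\ge N^{C_0},\qquad K\ge C_0\log N,$$

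$$A\ge C_0,\qquad C_0\log A\le T\le\frac{n}{C_0A^2d\log^3n}.$$

Constants $c,C>0$ may depend on $\beta,\beta_1,\beta_2,\theta,\delta$, but not on $C_0$.

### 3.3 Kernels and Complexity

The limiting kernels of the two layers are functions of $z=x^\top x'$:

$$H(z):=\frac14+\frac{\arcsin z}{2\pi},\qquad K_W(z):=zH(z),\qquad K_a(z):=zH(z)+\frac{\sqrt{1-z^2}}{2\pi}.$$

For $S\subseteq[d]$, let $\chi_S:=\prod_{i\in S}\xi_i$, $\lambda_S:=\prod_{i\in S}\lambda_i$ and $\widehat f(S):=\mathbb E[f\chi_S]$. We call $f$ *admissible* if $\widehat f(S)=0$ for odd $|S|\ge3$. Every network $f_\Theta$ is admissible, because its odd part is linear.

**Definition 3.1.** Let $\omega_S:=\min_{i\in S}\lambda_i$ if $|S|\ne2$, and $\omega_S:=1$ if $|S|=2$. Define

$$\mathfrak C(f):=\sum_{S\ne\emptyset}\frac{\widehat f(S)^2}{\lambda_S},\qquad \mathfrak W(f):=\sum_{S\neq\emptyset}\omega_S\frac{\widehat f(S)^2}{\lambda_S},\qquad \tau(f):=1+\mathfrak W(f)+\frac{\sqrt{\mathfrak C(f)}}{A}.$$

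For targets of bounded degree, $\mathfrak C(f)$ is the usual kernel complexity of the nonconstant part, up to constants. The *whitened complexity* $\mathfrak W(f)$ removes the smallest variance from each product $\lambda_S$, except in degree two.

## 4 Main Results

### 4.1 Convergence Analysis

Let $\rho_t:=\widehat{\mathbb E}[f_{\Theta_t}-y]$ be the mean residual. The following theorem is proved in Appendix A.

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold, and let $f$ be admissible. With probability at least $1-\delta$, the iterates of (1) with learning rates (3) satisfy $A/2\le(-1)^{t+1}\rho_t\le2A$ for $1\le t\le3T$, and*

$$\mathcal L(\bar\Theta_T)\le\mathcal L(f)+C\left[\Big(\frac{\tau(f)}T\Big)^{c}+\frac1A+\frac{A^2dT}{n}\right].$$

**How the oscillation whitens.** A constant unit residual produces a hidden gradient with polar decomposition $UP$, and Lemma A.2 shows that $P\approx\Sigma/\sqrt{2\pi}$. Up to sign, Muon therefore sees a matrix $pUP+E$, where $p\asymp A$ and $E$ carries the labels. For every $Q$ with orthonormal columns,

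$$\langle pUP+E,Q\rangle=\text{const}-\frac p2\big\|Q-(U+EP^{-1}/p)\big\|_P^2 .$$

Orthogonalization thus projects $U+EP^{-1}/p$. The term $U$ alternates in sign and cancels over time. The remaining term is a gradient multiplied by the inverse input covariance.

**Contributions of Adam and Muon.** Adam supplies a share $1-\theta$ of the oscillation, which keeps Muon's effective step $\eta/p$ in its stable range. It also fits the quadratic terms in our proof. Muon in turn stabilizes the cycle. Without it, the same cycle of Adam is linearly unstable for every $\beta_1\ge1/3$ (Lemma C.3).

### 4.2 Generalization

The remaining results are proved in Appendix B.

**Theorem 4.2.** *Under the conditions of Theorem 4.1, with probability at least $1-2\delta$,*

$$\mathcal L_{\mathcal D}(\bar\Theta_T)\le\mathcal L_{\mathcal D}(f)+C\left[\Big(\frac{\tau(f)}T\Big)^{c}+\frac1A+\sqrt{\frac{A^2dT\log^3n}{n}}\right].$$

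For any fixed excess risk, a constant amplitude suffices, together with $O(\tau(f))$ iterations and

$$n=\widetilde O\big(d^3+d\,\mathfrak W(f)+d\sqrt{\mathfrak C(f)}\big)$$

samples. The unwhitened complexity enters only through its square root.

### 4.3 Separation from Gradient Descent and Small-Step Training

A *descent path* starts at $\Theta_0$ and satisfies, for a constant $c_1>0$,

$$\mathcal L(\Theta_t)-\mathcal L(\Theta_{t+1})\ge c_1\big(m^{-1/2}\|g_t\|_1\|a_{t+1}-a_t\|_2+\|G_t\|_{\rm F}\|W_{t+1}-W_t\|_2\big),\tag{4}$$

or the same inequality with time derivatives in place of differences. It holds with $c_1=1$ when $a$ follows gradient or sign flow and $W$ follows gradient, spectral or Newton–Schulz flow, at arbitrary time-dependent rates. In particular, it covers sign flow combined with spectral flow, the continuous-time model of Muon–Adam.

**Theorem 4.3.** *Suppose Assumption 3.1 holds with $y=\frac12+\frac14\chi_S$, $S\neq\emptyset$. Let $\lambda_{\max}\le N^{-\alpha}$ for some $\alpha>0$, and let $N\ge C_0$ and $m\ge N^{C_0}$. Here all constants may also depend on $\alpha,|S|,c_1$. With probability at least $1-\delta$, each of the following has population loss at least $1/128$.*

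*(a) If $n\le c/\lambda_S$: every $f=\sum_i\nu_i\mathsf K(x^\top x_i)$ with $\mathcal L(f)\le1$, where $\mathsf K$ is a convex combination of $K_a$ and $K_W$.*

*(b) If $n\le1/(\lambda_S\log^CN)$: every point of a descent path, and every average of such points.*

*(c) If $AT\le c/\sqrt{\lambda_S}$: the output $\bar\Theta_T$.*

Part (a) covers the infinite-width limit of gradient descent, with any momentum, schedule, averaging and fixed ratio of layerwise rates. Part (c) shows that the term $\sqrt{\mathfrak C(f)}/A$ in the iteration count is necessary.

**Corollary 4.1.** *Fix $\alpha\in(0,1/4]$ and $\varepsilon>0$, and let $\kappa$ be large. Take $d=\lceil\kappa^\alpha\rceil$, $\lambda_d=1/\kappa$, the other variances equal, and $y=\frac12+\frac14\xi_d$. At sufficiently large polynomial width, each statement holds with probability at least $1-2\delta$.*

1. *With a constant $A$, $T=O(\sqrt\kappa)$ and $n=\widetilde O(\kappa^{1/2+\alpha})$, joint training reaches $\mathcal L_{\mathcal D}(\bar\Theta_T)\le\varepsilon$.*
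2. *For $n\le\kappa/\log^C\kappa$, all predictors in Theorem 4.3(a) and (b) have population loss at least $1/128$.*
3. *With $A=\sqrt\kappa$ and $n=\widetilde O(\kappa^{1+\alpha})$, joint training reaches loss $\varepsilon$ in $O(\log\kappa)$ iterations.*

## 5 Conclusion

At constant learning rates, Muon and Adam sustain an oscillation that whitens the inputs of the hidden layer. This can reduce the sample complexity almost to its square root, even though the network stays close to its linearization.

The proof uses full batches, the symmetry of the hypercube and the warm-up (3). The exponent $c$ is not optimized, so we do not obtain a fast rate in the accuracy. We have not shown that the thresholds on $\theta$ and $\beta_2$ include default settings, and we prove no lower bound for either optimizer alone at large learning rates. General input distributions and deeper networks remain open.

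# Appendix

## A Proofs of Convergence Results

We split each update into a part that shifts the output by a constant and a remainder. After collecting local estimates, we bound the remainders of Adam and Muon, combine them in a Lyapunov function, and derive the rate.

The symbol $\mathsf o$ denotes any scalar, vector, matrix or function whose Euclidean, Frobenius or supremum norm is at most

$$N^C\big(m^{-c}+e^{-c/\lambda_{\max}}+2^{-cK}\big).$$

This class is closed under square roots and multiplication by $N^C$. For large $C_0$, each such term is below any prescribed power of $1/N$. The constant $C_\beta$ depends on $\beta$ only.

### A.1 Local Estimates

Let $\phi(x):=\sigma(W_0x)/\sqrt m$ and $\psi(x)_j:=a_{0,j}\mathbf 1\{w_{0,j}^\top x>0\}/\sqrt m$. Define

$$(\Phi u)(x):=u^\top\phi(x),\qquad (JV)(x):=\psi(x)^\top Vx.$$

Their empirical adjoints are $\Phi^*r=\widehat{\mathbb E}[r\phi]$ and $J^*r=\widehat{\mathbb E}[r\psi x^\top]$. By (2) and (3), we have $c\le\gamma_t\sqrt m/A\le C$ and

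$$\|a_t-a_0\|_2+\|W_t-W_0\|_2\le CAt.\tag{A.1}$$

**Lemma A.1.** *With probability at least $1-\delta/4$, uniformly over $x,x'$ in the support and $\Theta$ within distance $N^C$ of $\Theta_0$:*

1. *$\phi(x)^\top\phi(x')=K_a(x^\top x')+\mathsf o$, $\ \psi(x)^\top\psi(x')=H(x^\top x')+\mathsf o$, and $\Phi\mathbf 1/\sqrt m=1/\sqrt{2\pi}+\mathsf o$.*
2. *$\nabla_af_\Theta=\phi+\mathsf o$, $\ \nabla_Wf_\Theta=\psi x^\top+\mathsf o$, and $f_\Theta=\Phi(a-a_0)+J(W-W_0)+\mathsf o$.*
3. *All but a fraction $\mathsf o$ of the neurons have $\|w_{0,j}\|_\Sigma\in[\frac12,2]$, and $\frac1m\sum_j\|w_{0,j}\|_\Sigma^4\le C$.*

*Proof.* Part 1 follows from Bernstein's inequality and a union bound over $4^d$ pairs, with error $O(\sqrt{d/m})$.

In the same way, for every $x$ only a fraction $\mathsf o$ of the neurons have $|w_{0,j}^\top x|\le m^{-1/4}$. At most $N^C\sqrt m$ neurons move by more than $m^{-1/4}$. No other neuron changes its activation, which gives the gradient estimates. Integrating them along the segment from $\Theta_0$ gives the expansion of $f_\Theta$.

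Part 3 follows from Gaussian concentration and Markov's inequality, since $\|w\|_\Sigma$ is $\sqrt{\lambda_{\max}}$-Lipschitz and has second moment one. ∎

Let $UP$ be the polar decomposition of $\mathbb E_x[\psi(x)x^\top]$, so that $U^\top U=I_d$. It does not depend on the sample. We call $V$ *tangent* if $U^\top V$ is skew-symmetric.

**Lemma A.2.** *On the event of Lemma A.1, we have $\Sigma/3\preceq P\preceq\Sigma$. Moreover, $U^\top\psi(x)=\Gamma x+\mathsf o$ for a diagonal $\Gamma$ with entries $(1+O(\lambda_{\max}))/\sqrt{2\pi}$. In particular, $JU=\operatorname{tr}(\Gamma\Sigma)+\mathsf o$. With probability at least $1-\delta/2$ over the sample:*

1. *$\|JV\|_n\le2\|V\|_P$ for all $V$, and $\|J(UB)\|_n\le C\operatorname{tr}(BP)$ for all $B\succeq0$.*
2. *$c\|w\|_\Sigma\le\widehat{\mathbb E}\sigma(w^\top x)\le\|\sigma(w^\top x)\|_n\le2\|w\|_\Sigma$ for all $w$.*
3. *$\|\Phi u\|_n\le\|u\|_2$ and $\|\Pi\Phi u\|_n^2\le\sqrt{\lambda_{\max}}\|u\|_2^2$ for all $u$.*
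4. *$\|(J^*1-UP)P^{-1/2}\|_{\rm F}^2\le Cd/n$.*

*Proof.* With the notation of Lemma C.1, put $\Gamma_{ii}^2:=\widehat H(\{i\})/\lambda_i$. That lemma gives the size of $\Gamma$ and the identity $\mathbb E_{x'}[H(x^\top x')x']=\Gamma^2\Sigma x$. Hence $PU^\top\psi(x)=\Gamma^2\Sigma x+\mathsf o$ and $P^2=\Gamma^2\Sigma^2+\mathsf o$. It follows that $P=\Gamma\Sigma+\mathsf o$ and $U^\top\psi(x)=\Gamma x+\mathsf o$. The formula for $JU$ uses $x_i^2=\lambda_i$.

By the matrix Chernoff inequality, the empirical Gram matrix of $\{\chi_S:|S|\le2\}$ is within $0.1$ of the identity, except with probability $2d^2e^{-cn/d^2}$. Every $l=w^\top x$ with $\|w\|_\Sigma=1$ then satisfies

$$|\widehat{\mathbb E}l|\le0.1,\qquad 0.9\le\widehat{\mathbb E}l^2\le1.1,\qquad\widehat{\mathbb E}l^4\le3.3.$$

The first bound in part 1 follows from $|JV(x)|\le\|Vx\|_2$. For the second, it suffices to take $B=ww^\top$ with $\|w\|_2=1$. Then $J(UB)=(w^\top\Gamma x)(w^\top x)+\mathsf o$, and the fourth moment bound applies.

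Hölder's inequality gives $\widehat{\mathbb E}|l|\ge0.9^{3/2}/\sqrt{3.3}>0.4$. Part 2 follows from $\sigma(l)=(|l|+l)/2$.

For part 3, note that $\|\phi(x)\|_2\le1$. Centering allows us to subtract $K_a(0)$ from the kernel, and $K_a$ is $\frac12$-Lipschitz. Bounding the operator norm of the resulting matrix by its Frobenius norm gives

$$\|\Pi\Phi\|^2\le\tfrac12\|\widehat{\mathbb E}xx^\top\|_{\rm F}+\mathsf o\le\sqrt{\lambda_{\max}}.$$

The quantity in part 4 has expectation at most $\mathbb E[x^\top P^{-1}x]/n\le3d/n$, so Markov's inequality applies. ∎

We work on these events from now on.

**Lemma A.3.** *Let $f$ be admissible with $\tau:=\tau(f)\le T$, and suppose $\widehat f(S)=0$ whenever $\lambda_S<n^{-4}$. There are a vector $\bar a$ and a tangent matrix $V$ such that*

$$f=\widehat f(\emptyset)+\Phi\bar a+JV+\mathsf o,\qquad\|\bar a\|_2^2+\|V\|_P^2\le C\tau,\qquad\|V\|_2\le CA\tau.$$

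*Proof.* For each nonempty $S$, choose $i(S)\in S$ of smallest variance. Define

$$f^{(0)}:=\sum_{|S|=2}\frac{\widehat f(S)\chi_S}{\widehat K_a(S)},\qquad f^{(i)}:=\sum_{\substack{i(S)=i\\|S|\in\{1,4,6,\dots\}}}\frac{\widehat f(S)\chi_{S\setminus i}}{\sqrt{\lambda_i}\,\widehat H(S\setminus i)}.$$

By Lemma C.1, these functions have $L^2$ norm at most $N^C$. Let $\bar a:=\mathbb E[f^{(0)}\phi]$, and let $V$ have columns $V_i:=\mathbb E[f^{(i)}\psi]$. Lemmas A.1 and C.1 give the representation of $f$, as well as

$$\|\bar a\|_2^2\le2\pi\sum_{|S|=2}\frac{\widehat f(S)^2}{\lambda_S}+\mathsf o,\qquad\|V_i\|_2^2\le2\pi\sum_{i(S)=i,\ |S|\ne2}\frac{\widehat f(S)^2}{\lambda_S}+\mathsf o.$$

The norm bounds follow from $\|V\|_P^2\le\sum_i\lambda_i\|V_i\|_2^2$ and $\|V\|_2\le\|V\|_{\rm F}$. Since $f^{(i)}$ has no linear part, $U^\top V_i=\mathbb E[f^{(i)}\Gamma x]+\mathsf o=\mathsf o$. Replacing $V$ by $V-UU^\top V$ makes it tangent. ∎

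### A.2 Analysis of the Adam Update

Write the residual as $\rho_t+e_t$, with $e_t$ centered. Set $b_t:=\Phi^*e_t$, $\ell_t:=\|e_{t+1}-e_t\|_n$, and

$$q_t:=\sum_{1\le k<t}\beta^{t-1-k}\ell_k^2,\qquad q_t':=\sum_{1\le k<t}\beta_2^{t-1-k}\ell_k^2.$$

Call neuron $j$ *good* if $\|w_{0,j}\|_\Sigma\in[\frac12,2]$ and its weight vector travels at most $m^{-1/4}$ up to time $3T+1$. The squared path lengths sum to at most $Cd(\eta T)^2$, so all but a fraction $\mathsf o$ of the neurons are good.

Since $y>0$, every good neuron has $g_{0,j}<0$. Hence $a_1=a_0+\gamma_0\mathbf 1+\mathsf o$, and

$$f_{\Theta_1}=A+\mathsf o,\qquad|\rho_0|\le1,\qquad|\rho_1-A|\le2,\qquad\ell_0=\mathsf o.\tag{A.2}$$

For a small constant $\delta_0\le(1-\beta)^2/2$, we will prove by induction that

$$\|e_k\|_n\le2\quad\text{and}\quad|\rho_k/A-s_k|\le\delta_0\qquad(0\le k\le t).\tag{A.3}$$

For $t\ge1$, define the Adam remainder $u_t$ by $a_{t+1}=a_t-\gamma_t\mathcal A_t(\rho)\mathbf 1-u_t$.

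**Lemma A.4.** *Under (A.3), there is a diagonal $D_t$ with entries in $[c,C]$ such that*

$$\|u_t-D_tb_t\|_2^2\le C\sqrt{\lambda_{\max}}\,q'_t+\mathsf o.$$

*Proof.* We first claim that every sequence $z$ with $\max_{k\le t}|z_k-s_k|\le2\delta_0$ satisfies

$$|\partial_k\mathcal A_t(z)|\le C\beta_2^{t-k},\qquad\sum_{k\le t}\partial_k\mathcal A_t(z)\ge c.\tag{A.4}$$

The first bound follows from $\widehat v_t(s)\ge\frac12$ and $\beta_1<\beta_2$. The sum equals $\widehat v_t^{-1/2}(1-\widehat\mu_t\widehat\mu_t'/\widehat v_t)$, where $\widehat\mu'_t$ is the mean of $z$ with weights proportional to $\beta_2^{t-k}$. At $z=s$, we have $|\widehat\mu'_t|\le\widehat v_t\le1$ and $|\widehat\mu_t|\le1-\beta_1(1-\beta_1)$. Near $s$, all three means are Lipschitz in the supremum norm, uniformly in $t$. This proves (A.4) for small $\delta_0$.

For a good neuron, let $h_j:=\widehat{\mathbb E}\sigma(w_{0,j}^\top x)\in[c,C]$. Then

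$$\frac{\sqrt m\,g_{k,j}}{Ah_j}=\frac{\rho_k}A+\frac{\sqrt m\,b_{k,j}}{Ah_j}+\mathsf o,$$

and the middle term is at most $C/A$ by Lemma A.2. Scale invariance of $\mathcal A_t$, the mean value theorem and (A.4) give

$$u_{t,j}=\sum_{k\le t}c_{t,k,j}b_{k,j}+\mathsf o/\sqrt m,\qquad|c_{t,k,j}|\le C\beta_2^{t-k},\qquad(D_t)_{jj}:=\sum_kc_{t,k,j}\ge c.$$

On the other neurons, put $(D_t)_{jj}:=c$. There $u_t$ has norm $\mathsf o$ by (2), and $b_t$ has norm $\mathsf o$ by Cauchy–Schwarz and Lemma A.1(3). Thus

$$\|u_t-D_tb_t\|_2\le C\sum_{k<t}\beta_2^{t-k}\|b_k-b_t\|_2+\mathsf o.$$

Lemma A.2(3) gives $\|b_{k+1}-b_k\|_2\le\lambda_{\max}^{1/4}\ell_k$. Telescoping and Cauchy–Schwarz finish the proof. ∎

### A.3 Analysis of the Muon Update

Define the Muon remainder $\Delta_t:=Q_K(M_t)-s_tU$, and put $\zeta:=A^2d/n$.

**Lemma A.5.** *Under (A.3), there are $\Psi_t\ge0$ and $0\preceq B_t\preceq2I$ such that $\Delta_t+s_tUB_t$ is tangent and*

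$$\|\eta\Delta_t\|_P^2\le2\eta^2\operatorname{tr}(B_tP)\le C_\beta\theta\Psi_t,\tag{A.5}$$

$$\eta\langle e_t,J\Delta_t\rangle_n\ge(1-C_\beta\theta)\Psi_t-q_t-C\zeta.\tag{A.6}$$

*Moreover, every tangent $Z$ with $\|Z\|_{\rm F}\le N^C$ satisfies*

$$|\langle e_t,JZ\rangle_n|\le C\sqrt{\Psi_t+q_t}\,\|Z\|_P+C\Psi_t\|Z\|_2/A+\mathsf o.\tag{A.7}$$

*Proof.* Let $\tilde\rho_t$ and $\tilde e_t$ be the means of $\rho_k$ and $e_k$ over $k\le t$, with weights proportional to $\beta^{t-k}$. The corresponding mean of $s_ts_k$ is

$$\frac{(1-\beta)(1-(-\beta)^t)}{(1+\beta)(1-\beta^{t+1})}\ge(1-\beta)^2.$$

Hence $p:=s_t\tilde\rho_t$ lies in $[(1-\beta)^2A/2,\,2A]$. By Lemmas A.1 and A.2(4),

$$\frac{s_tM_t}{1-\beta^{t+1}}=pUP+E+R,\qquad E:=s_tJ^*\tilde e_t,\qquad\|RP^{-1/2}\|_{\rm F}\le p\nu,\quad\nu^2\le Cd/n.$$

For $B\succeq0$, Lemma A.2(1) gives $|\langle E,UB\rangle|\le C\operatorname{tr}(BP)\le p\operatorname{tr}(BP)$, since $A\ge C_0$.

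By (2), Lemma C.2 applies with $Q=s_tQ_K(M_t)$ and $\epsilon=\mathsf o$. Let $B_t$ be its matrix $B_Q$, and let $\Psi_t:=\eta\Psi$. Since $c\le\eta/p\le C_\beta\theta$, we obtain (A.5) and

$$\eta\langle\tilde e_t,J\Delta_t\rangle_n\ge\Psi_t-C\zeta,\qquad|\langle\tilde e_t,JZ\rangle_n|\le C\sqrt{\Psi_t}\|Z\|_P+C\Psi_t\|Z\|_2/A.$$

It remains to replace $\tilde e_t$ by $e_t$. Summation by parts gives

$$\|e_t-\tilde e_t\|_n\le\sum_{k<t}\beta^{t-k}\ell_k\le\sqrt{q_t/(1-\beta)}+\mathsf o.$$

Together with Lemma A.2(1), this gives (A.7). Using also (A.5) and Young's inequality gives (A.6). ∎

### A.4 Decrease of the Lyapunov Function

Let $F_t:=\Phi u_t+\eta J\Delta_t$ and $\theta':=\sqrt{2\pi}\,\theta\operatorname{tr}(\Gamma\Sigma)=\theta+O(\lambda_{\max})$. By (3) and Lemmas A.1 and A.2, for $t\ge1$,

$$f_{\Theta_{t+1}}=f_{\Theta_t}-2(1-\theta)A\frac{\mathcal A_t(\rho)}{|\mathcal A_t(s)|}-2\theta'As_t-F_t+\mathsf o.\tag{A.8}$$

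The two middle terms are constant functions, so $e_{t+1}=e_t-\Pi F_t+\mathsf o$. Define

$$\mathcal E_t:=\tfrac12\|e_t\|_n^2+\frac{2q_t}{1-\beta}+q'_t,\qquad\mathcal I_t:=\Psi_t+\|b_t\|_2^2+q_t+q'_t.$$

**Proposition A.1.** *For all $1\le t\le3T$, (A.3) holds and*

$$\mathcal E_{t+1}\le\mathcal E_t-c\,\mathcal I_t+C\zeta,\qquad\|u_t\|_2+\|\eta\Delta_t\|_P\le C\sqrt{\mathcal I_t}+\mathsf o.\tag{A.9}$$

*Moreover, $\mathcal E_t\le2$, $\ \sum_{t\le3T}\mathcal I_t\le C$, and $\big|\frac1{2T}\sum_{T<t\le3T}\rho_t\big|\le C/\sqrt T$.*

*Proof.* By (A.2), condition (A.3) holds at $t=1$ and $\mathcal E_1\le1$. Assume (A.3) at time $t$. Lemmas A.4 and A.5 give the second bound in (A.9). With Lemma A.2, they also give

$$\langle b_t,u_t\rangle\ge c\|b_t\|_2^2-C\sqrt{\lambda_{\max}}\,q'_t-\mathsf o,$$

$$\ell_t^2\le C_\beta\theta\Psi_t+C\sqrt{\lambda_{\max}}\,(\|b_t\|_2^2+q'_t)+\mathsf o.$$

Since $q_{t+1}=\beta q_t+\ell_t^2$ and $q'_{t+1}=\beta_2q'_t+\ell_t^2$, expanding the square yields

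$$\mathcal E_{t+1}-\mathcal E_t=-\langle b_t,u_t\rangle-\eta\langle e_t,J\Delta_t\rangle_n-2q_t-(1-\beta_2)q'_t+\Big(\frac32+\frac2{1-\beta}\Big)\ell_t^2+\mathsf o.$$

By (A.6), the right side is at most

$$-(1-C_\beta\theta)\Psi_t-(c-C\sqrt{\lambda_{\max}})\|b_t\|_2^2-q_t-(1-\beta_2-C\sqrt{\lambda_{\max}})q'_t+C\zeta.$$

This proves (A.9) when $C_\beta\theta\le\frac12$ and $C_0$ is large. Summing and using $T\zeta\le1/C_0$ gives $\mathcal E_{t+1}\le2$ and $\sum_{k\le t}\mathcal I_k\le C$. In particular, $\|e_{t+1}\|_n\le2$.

Taking sample means in (A.8) shows that $z_k=\rho_k/A$ obeys the recursion of Lemma C.3, with

$$|\epsilon_k|\le(C\sqrt{\mathcal I_k}+\mathsf o)/A\le C/A\qquad(k\le t).$$

By (A.2), the hypotheses of that lemma hold for large $C_0$. It gives $|\rho_{t+1}/A-s_{t+1}|\le\delta_0$, which closes the induction.

Finally, the signs $s_t$ sum to zero over $T<t\le3T$. The second bound of Lemma C.3 therefore bounds the average of $\rho_t$ by

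$$CA\vartheta^T+\frac CT\sum_{k\le3T}\sqrt{\mathcal I_k}+\mathsf o\le\frac C{\sqrt T},$$

where we used $T\ge C_0\log A$. ∎

### A.5 Completion of the Proof

*Proof of Theorem 4.1.* The bounds on $\rho_t$ follow from (A.3). For the loss, we may assume $\tau:=\tau(f)\le T$ and $\mathcal L(f)\le\frac12$, since otherwise the claim follows from the case $f=0$.

Then $\mathfrak C(f)\le n^2$, so the terms of $f$ with $\lambda_S<n^{-4}$ have total $L^2$ norm at most $1/n$. With probability at least $1-\delta/4$, deleting them changes $\mathcal L(f)$ by at most $C/n$. We delete them and take $\bar a,V$ from Lemma A.3.

For $1\le t\le3T$, the matrix $Z_t:=V+\eta\sum_{1\le k<t}(\Delta_k+s_kUB_k)$ is tangent. By (A.5) and $\|UB_k\|_P^2\le2\operatorname{tr}(B_kP)$,

$$\|Z_t\|_P\le C\Big(\sqrt\tau+\sum_{k<t}\sqrt{\mathcal I_k}\Big),\qquad\|Z_t\|_2\le CA(\tau+t).$$

Since $e_t$ is centered and $\mathcal L(f)\ge\frac12\|\Pi(f-y)\|_n^2$, convexity and (A.8) give

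$$\begin{aligned}\tfrac12\|e_t\|_n^2-\mathcal L(f)&\le\langle e_t,f_{\Theta_t}-f\rangle_n\\&=-\Big\langle b_t,\bar a+\sum_{k<t}u_k\Big\rangle-\langle e_t,JZ_t\rangle_n+\eta\sum_{k<t}s_k\langle e_t,J(UB_k)\rangle_n+\mathsf o.\end{aligned}$$

By Lemma A.2(1) and (A.5), the last sum contributes at most $C\sum_k\Psi_k/\eta\le C/A$. Applying (A.7) and (A.9) to the other terms, we obtain

$$\mathcal E_t-\mathcal L(f)\le C\sqrt{\mathcal I_t}\Big(\sqrt\tau+\sum_{k<t}\sqrt{\mathcal I_k}\Big)+C(\tau+t)\mathcal I_t+\frac CA.\tag{A.10}$$

To turn this into a rate, define

$$\mathcal Y_t:=\mathcal E_t-\mathcal L(f)-\frac CA-C\zeta t,\qquad\mathcal R_t:=t^{-1/2}\Big(\sqrt\tau+\sum_{k<t}\sqrt k\,\mathcal I_k\Big).$$

For $t\ge\tau$, Cauchy–Schwarz gives $(\sqrt\tau+\sum_{k<t}\sqrt{\mathcal I_k})^2\le Ct\mathcal R_t$. From (A.9), (A.10) and the definition of $\mathcal R_t$, there is a constant $c_2>0$ such that

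$$\mathcal Y_t\le C(\mathcal R_t+t\mathcal I_t),\qquad\mathcal Y_{t+1}\le\mathcal Y_t-2c_2\mathcal I_t,\qquad\mathcal R_{t+1}\le\Big(1-\frac1{4t}\Big)\mathcal R_t+\mathcal I_t.$$

The potential $\mathcal P_t:=\mathcal Y_t+c_2\mathcal R_t$ therefore satisfies

$$\mathcal P_{t+1}\le\mathcal P_t-\frac{c_2}{4t}(\mathcal R_t+t\mathcal I_t)\le\Big(1-\frac ct\Big)\mathcal P_t.$$

As $\mathcal P_{\lceil\tau\rceil}\le C$, it follows that $\mathcal Y_t\le C(\tau/t)^c$ for $T<t\le3T$.

By Lemma A.1(2), the residual of $\bar\Theta_T$ is the average of $\rho_t+e_t$, up to $\mathsf o$. Its mean contributes at most $C/T$ to the loss by Proposition A.1. Its centered part contributes at most the average of $\mathcal E_t$ by convexity. This proves the theorem. ∎

## B Proofs of Generalization Results

### B.1 Proof of Theorem 4.2

As before, we may assume $\tau(f)\le T$ and $\mathcal L_{\mathcal D}(f)\le\frac12$. By (A.8) and Proposition A.1, $f_{\bar\Theta_T}$ is within $\mathsf o$ of the class

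$$\mathcal F:=\{c'+\Phi u+JZ:\ |c'|,\ \|u\|_2,\ \|Z\|_P\le C\sqrt T\}.$$

The bound on $c'$ holds because the mean training residual is bounded. The class does not depend on the sample. It is linear, with features of norm at most $C\sqrt d$, since $x^\top P^{-1}x\le3d$. Its members are therefore bounded by $C\sqrt{dT}$, and its worst-case Rademacher complexity is at most $C\sqrt{dT/n}$.

For a class with complexity $\mathfrak R$ and square loss bounded by $b$, Theorem 1 of Srebro et al. (2010) states that, with probability at least $1-\delta/2$, uniformly over the class,

$$\mathcal L_{\mathcal D}\le\mathcal L+C\sqrt{\mathcal L}\,\Xi+C\Xi^2,\qquad\Xi:=\mathfrak R\log^{3/2}n+\sqrt{b\log(2/\delta)/n}.$$

Here $\Xi^2\le CdT\log^3n/n\le C$, and $\mathcal L(\bar\Theta_T)\le C$.

It remains to compare the two losses of $f$. Since $\sum_{S\neq\emptyset}\lambda_S/\omega_S\le1+d\prod_i(1+\lambda_i)\le Cd$, Cauchy–Schwarz gives $|f|\le C\sqrt{dT}$. Chebyshev's inequality then gives $\mathcal L(f)\le\mathcal L_{\mathcal D}(f)+C\sqrt{dT/n}$ with probability at least $1-\delta/2$. Combining these bounds with Theorem 4.1 completes the proof. ∎

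### B.2 Proof of Theorem 4.3

By Parseval's identity, it suffices to show $|\widehat f(S)|\le\frac18$ for each predictor $f$.

By Hoeffding's inequality, $|x_i^\top x_j|\le C\sqrt{\lambda_{\max}\log N}$ for all $i\ne j$, with probability at least $1-\delta/4$. For a sufficiently large even $p=p(\alpha)$, diagonal dominance gives

$$\big[(x_i^\top x_j)^p\big]_{i,j}\succeq I_n/2.\tag{B.1}$$

Both $K_a$ and $K_W$ have nonnegative Taylor coefficients and a positive coefficient of $z^p$. Their Gram matrices are therefore at least $cI_n$.

**(a)** The squared kernel norm of $f$ is at most $C\sum_if(x_i)^2\le Cn$. Lemma C.1 gives $\widehat f(S)^2\le Cn\widehat{\mathsf K}(S)\le Cn\lambda_S+\mathsf o$.

**(c)** By Lemmas A.1 and C.1, $\|\mathbb E[\chi_S\phi]\|_2\le C\sqrt{\lambda_S}+\mathsf o$. Column $i$ of $\mathbb E[\chi_S\psi x^\top]$ has squared norm $\lambda_i\widehat H(S\triangle\{i\})+\mathsf o$. Up to $\mathsf o$, its norm is at most $C\sqrt{\lambda_S}$ for $i\in S$ and $C\lambda_i\sqrt{\lambda_S}$ otherwise. The nuclear norm is at most the sum of the column norms. Hence, for $\Theta$ within distance $N^C$ of $\Theta_0$,

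$$|\widehat{f_\Theta}(S)|\le C\sqrt{\lambda_S}\,\big(\|a-a_0\|_2+\|W-W_0\|_2\big)+\mathsf o.\tag{B.2}$$

The claim follows from (A.1).

**(b)** For $\|r\|_n=1$, define $h_r(w):=\widehat{\mathbb E}[r\sigma(w^\top x)]$, and let $h_{r,p}$ be its Hermite component of degree $p$. In Gaussian $L^q$ norms, $\|h_r\|_2\le1$, and (B.1) gives $\|h_{r,p}\|_2\ge c/\sqrt n$. Hölder's inequality and Gaussian hypercontractivity give, for $q\ge2$,

$$\|h_{r,p}\|_2^2=\mathbb E[h_rh_{r,p}]\le\|h_r\|_1^{1-2/q}\|h_r\|_2^{2/q}\,q^{p/2}\|h_{r,p}\|_2.$$

Taking $q=\log N$ yields $\|h_r\|_1\ge1/(\sqrt n\log^CN)$. Symmetrization, contraction and Markov's inequality show that $\frac1m\sum_j|h_r(w_{0,j})|$ is within $C/\sqrt m$ of $\|h_r\|_1$, uniformly in $r$, with probability at least $1-\delta/4$.

Combine this with Lemma A.1 and the lower bound on the Gram matrix of $K_W$. Within distance $N^C$ of $\Theta_0$, we obtain

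$$\min\{m^{-1/2}\|\nabla_a\mathcal L\|_1,\ \|\nabla_W\mathcal L\|_{\rm F}\}\ge\frac{\sqrt{2\mathcal L}}{\sqrt n\log^CN}.$$

By (4), each step from this region satisfies

$$\|a_{t+1}-a_t\|_2+\|W_{t+1}-W_t\|_2\le\sqrt n\log^CN\,\Big(\sqrt{2\mathcal L(\Theta_t)}-\sqrt{2\mathcal L(\Theta_{t+1})}\Big).$$

By induction, the path stays in the region and has total length at most $\sqrt n\log^CN$ in these norms. For a flow, integrate up to the first exit time instead. Now apply (B.2). ∎

### B.3 Proof of Corollary 4.1

For $f=\frac12+\frac14\xi_d$, we have $\mathcal L_{\mathcal D}(f)=0$, $\mathfrak W(f)=1/16$ and $\mathfrak C(f)=\kappa/16$.

For statement 1, apply Theorem 4.2 with a large constant $A$, $T=\lceil\sqrt\kappa\rceil$ and $n=\lceil d\sqrt\kappa\log^4\kappa\rceil$. Then $\tau(f)/T\le1/A$ for large $\kappa$. For statement 3, take $A=\sqrt\kappa$, $T=\lceil C_0\log\kappa\rceil$ and $n=\lceil d\kappa\log^5\kappa\rceil$, so that $\tau(f)\le2$.

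For statement 2, note that $N\le\kappa^2$ and $\lambda_{\max}\le N^{-\alpha/3}$. Apply Theorem 4.3 with $S=\{d\}$. ∎

## C Technical Lemmas

### C.1 Kernel Eigenvalues

**Lemma C.1.** *Let $\mathsf K\in\{H,K_a,K_W\}$. Then $\mathbb E_{x'}[\mathsf K(x^\top x')\chi_S(x')]=\widehat{\mathsf K}(S)\chi_S(x)$, where:*

1. *$\widehat H(S)\ge\lambda_S/(2\pi)$ if $|S|$ is zero or odd, and $\widehat K_a(S)\ge\lambda_S/(2\pi)$ if $|S|=2$.*
2. *$\widehat{\mathsf K}(S)\le C\lambda_S+\mathsf o$ for bounded $|S|$.*
3. *$\widehat H(\{i\})=\lambda_i(1+O(\lambda_{\max}))/(2\pi)$.*

*Proof.* The kernel depends only on the products $\xi_i\xi_i'$. The characters are therefore eigenfunctions, with $\widehat{\mathsf K}(S)=\mathbb E[\mathsf K(\sum_i\lambda_i\xi_i)\chi_S]$. Every term of the Taylor series contributes nonnegatively, and the term of degree $|S|$ contributes $\mathsf K^{(|S|)}(0)\lambda_S$. The odd derivatives of $\arcsin$ at zero are at least one, and $K_a'=H$. This proves part 1.

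Let $z:=\sum_{i\notin S}\lambda_i\xi_i$. The event $|z|>\frac12$ has probability at most $2e^{-1/(8\lambda_{\max})}$. Off this event, the conditional expectation given $z$ equals $\lambda_S\mathbb E\,\mathsf K^{(|S|)}(z+\sum_{i\in S}\lambda_i\upsilon_i)$, with $\upsilon_i$ independent and uniform on $[-1,1]$. This proves part 2. Part 3 follows from the same formula, using $H'(z)=(1+O(z^2))/(2\pi)$ and $\mathbb Ez^2\le\lambda_{\max}$. ∎

### C.2 Orthogonalization in the Presence of an Oscillation

The next lemma does not require $E$ to be small relative to the smallest singular value of $pUP$. This is why the amplitude can be independent of $\kappa$.

**Lemma C.2.** *Let $U^\top U=I$, $P\succ0$, $p>0$ and $M=pUP+E+R$. Suppose that $\|RP^{-1/2}\|_{\rm F}\le p\nu$ and that $|\langle E,UB\rangle|\le p\operatorname{tr}(BP)$ for all $B\succeq0$. Let $\|Q\|_2\le1$ and $\langle M,Q\rangle\ge\|M\|_*-\epsilon$. Define*

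$$\Delta:=Q-U,\qquad B_Q:=I-\tfrac12(U^\top Q+Q^\top U),\qquad\Psi:=\langle E,\Delta\rangle+2p\nu^2+\epsilon.$$

*Then $0\preceq B_Q\preceq2I$, the matrix $\Delta+UB_Q$ is tangent, and for every tangent $Z$,*

$$\|\Delta\|_P^2\le2\operatorname{tr}(B_QP)\le4\Psi/p,\qquad|\langle E,Z\rangle|\le4\sqrt{p\Psi}\,\|Z\|_P+3\Psi\|Z\|_2.$$

*Proof.* The first two claims follow from the definitions. Since $Q^\top Q\preceq I$, we have $\Delta^\top\Delta\preceq2B_Q$. Also $\langle UP,\Delta\rangle=-\operatorname{tr}(B_QP)$ and $\langle R,\Delta\rangle\le p\nu^2+\frac p4\|\Delta\|_P^2$. Therefore

$$0\le\|M\|_*-\langle M,U\rangle\le\langle M,\Delta\rangle+\epsilon\le\Psi-p\nu^2-\tfrac p2\operatorname{tr}(B_QP).\tag{C.1}$$

This proves the first chain of inequalities.

Now let $Z$ be tangent with $\|Z\|_2\le\frac13$, and set $Q':=U+Z-UZ^\top Z$. For any vector $v$, skew-symmetry of $U^\top Z$ gives

$$\|Q'v\|_2^2=\|v\|_2^2-\|Zv\|_2^2+\|Z^\top Zv\|_2^2-2\langle Z^\top Zv,U^\top Zv\rangle\le\|v\|_2^2-\big(1-\tfrac19-\tfrac23\big)\|Zv\|_2^2.$$

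Thus $\|Q'\|_2\le1$. Since $\langle UP,Z\rangle=0$ and $\|Q'-U\|_P\le\frac43\|Z\|_P$,

$$\|M\|_*-\langle M,U\rangle\ge\langle M,Q'-U\rangle\ge\langle E,Z\rangle-2p\|Z\|_P^2-\tfrac43p\nu\|Z\|_P.$$

With (C.1), this yields $\langle E,Z\rangle\le\Psi+3p\|Z\|_P^2$. For a general tangent $Z$, apply this bound to $\pm Z/h$ with $h:=3\|Z\|_2+\sqrt{3p/\Psi}\,\|Z\|_P$. If $\Psi=0$, let $h\to\infty$ instead. ∎

### C.3 Stability of the Cycle

**Lemma C.3.** *Let $\beta_1,\theta\in(0,1)$, and let $\beta_2<1$ be sufficiently close to one. Consider the recursion*

$$z_{t+1}=z_t-2(1-\theta)\frac{\mathcal A_t(z)}{|\mathcal A_t(s)|}-2\theta's_t+\epsilon_t,\qquad t\ge1.$$

*For every $\delta_0>0$ there are $\delta_1,C>0$ and $\vartheta<1$ with the following property. If $|z_0|$, $|z_1-1|$, $|\theta'-\theta|$ and $\max_{k<t}|\epsilon_k|$ are at most $\delta_1$, then*

$$|z_t-s_t|\le\delta_0,\qquad|z_t-(1+\theta'-\theta)s_t|\le C\vartheta^t+C\sum_{k<t}\vartheta^{t-k}|\epsilon_k|.$$

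*In contrast, if $\theta=\theta'=0$ and $\beta_1\ge\frac13$, the limiting two-cycle is linearly unstable for every $\beta_2\in(0,1)$.*

*Proof.* Put $X_t:=s_tz_t$. Let $Y_t$ be the uncorrected first moment of $z$ multiplied by $(-1)^{t+1}(1+\beta_1)/(1-\beta_1)$, and let $V_t$ be the uncorrected second moment. For $t\ge1$,

$$Y_t=-\beta_1Y_{t-1}+(1+\beta_1)X_t,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)X_t^2,$$

$$X_{t+1}=-X_t+2(1-\theta)c_tY_t/\sqrt{V_t}+2\theta'-s_t\epsilon_t,\qquad c_t:=\frac{\sqrt{1-\beta_2^t}}{1-(-\beta_1)^t}.$$

Let $\mathcal G_{\theta'}$ be the map on states $(X_t,Y_{t-1},V_{t-1})$ obtained by setting $c_t=1$ and $\epsilon_t=0$. It fixes $(x_*,x_*,x_*^2)$, where $x_*:=1+\theta'-\theta$. Its Jacobian does not depend on $\theta'$, and at $(1,1,1)$ it has characteristic polynomial

$$\wp(\mu)=(\mu+1)(\mu+\beta_1)(\mu-\beta_2)-2(1-\theta)(\beta_1+\beta_2)\mu(\mu-1).$$

At $\beta_2=1$, this factors as

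$$(\mu-1)\big(\mu^2-(1-2\theta)(1+\beta_1)\mu+\beta_1\big).$$

Both roots of the quadratic lie in the open unit disk, because $|1-2\theta|<1$ and $\beta_1<1$. They remain there for $\beta_2$ near one. The third root is then real and close to one. It is less than one because $\wp(1)=2(1+\beta_1)(1-\beta_2)>0$.

Hence, in a suitable norm, $\mathcal G_{\theta'}$ is a strict contraction on a ball around $(1,1,1)$. Choose the ball so small that $|X-1|\le\delta_0$ on it. On this ball, the actual update differs from $\mathcal G_{\theta'}$ by at most $C(\beta_2^t+|\epsilon_t|)$. The ball is therefore invariant after a fixed time $t_0$ if $\delta_1$ is small.

The unperturbed solution is exactly $z=s$, and its state converges to $(1,1,1)$. Enlarge $t_0$ so that this state lies in the interior of the ball at time $t_0$. By continuity, for small $\delta_1$ the perturbed solution stays within $\delta_0$ of $s$ up to time $t_0$ and enters the ball. This proves the first bound. Iterating the contraction towards the fixed point proves the second.

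For $\theta=0$, Vieta's formulas show that the roots satisfy

$$\prod_{i<j}(1-\mu_i\mu_j)=(1-\beta_2)\big[1-3\beta_1-\beta_1\beta_2(3-\beta_1)\big].$$

This is negative for $\beta_1\ge\frac13$. It would be nonnegative if all three roots lay in the closed unit disk, so some root lies outside it. ∎
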